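\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Implicit Pruning by Mirror Flow in Homogeneous Neural Networks:\\
Local Max-Margin and a Sparse-to-Dense Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror flow is believed to learn sparse features when its potential grows more slowly than a quadratic, and dense features when it grows faster. Existing theory places the limit among the KKT points of a max-margin problem, but such points can use every neuron. We determine which of them training selects. For smooth semialgebraic homogeneous networks of any depth and potentials of degree $p$, we prove that:
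(1) for all but finitely many $p\in(1,2)$ and almost every dataset, almost every run that fits the data converges in direction to a strict local maximizer of the margin;
(2) the number of neurons active in this limit is bounded in terms of the depth and the number of support vectors, however wide the network is; and
(3) a wide two-layer smoothed ReLU network, trained on $K$ samples from a Gaussian initialization, generically keeps at most $K$ neurons if $p<2$, and keeps a constant fraction of all neurons if $p>2$.
The results for $p<2$ extend to the hyperbolic entropy with generic per-parameter learning rates. The main tool comes from the Ax--Schanuel theorem: on any semialgebraic submanifold of the positive orthant, the $L_p$ norm is a Morse function for all but finitely many $p$.
\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the optimizer decides which one is returned. For homogeneous classifiers, gradient flow converges in direction to a KKT point of the $L_2$ max-margin problem \cite{LL,JT}. This guarantee is of first order only. The limit need not maximize the margin even locally \cite{VSS}.

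Mirror flow trains in the geometry of a convex potential, and so offers a way to choose the bias. Jacobs and Mont\'ufar \cite{JM} obtained the KKT characterization for potentials of degree $p\ge2$ and for the hyperbolic entropy, which has degree $1$. They left other potentials of degree below $2$ open. They also observed that, for two-layer ReLU networks, the max-margin problem penalizes the neuron amplitudes $\tilde a_j$ through $\sum_j|\tilde a_j|^{p/2}$. In their experiments few neurons stay active for $p=1$ and many do for $p=3$.

The KKT property cannot account for this difference. Take a two-layer KKT point and replace each neuron by $m$ copies scaled by $m^{-1/2}$. For every $p$, the result is a KKT point of the wider network. To prove that training prunes, we must therefore know which KKT points are selected. There are two obstacles. First, KKT points may be degenerate, and a degenerate saddle can attract an open set. The usual remedy is a random linear term in the objective, but here the objective is implicit and we want to leave the algorithm alone. Second, the limit lies at infinity, where the normalized dynamics becomes infinitely stiff and the mirror metric degenerates on the pruned weights.

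We remove the first obstacle with transcendence theory. Varying the single number $p$ turns out to be enough to make all critical points nondegenerate, in any number of parameters. For the second, one change of time turns every trajectory into an exponential penalty method for the max-margin problem. In dual coordinates this flow has an invariant cone near each saddle, which shows that saddles attract only a null set. What remains are local optima, and these are sparse.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Nondegeneracy.} For all but finitely many $p$, the $L_p$ norm has only nondegenerate critical points on a given semialgebraic manifold in the positive orthant (Theorem~\ref{thm:morse}).
\item \textbf{Local max-margin.} For generic $p<2$ and generic data, the directions reached with positive probability after fitting are exactly the local maximizers of the margin at which it is positive (Theorem~\ref{thm:main}).
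\item \textbf{Sparse feature learning.} With $K$ samples, the limit has at most $K$ active neurons in the last hidden layer and at most $K^l$ in the $l$th from the output (Theorem~\ref{thm:sparse}). For the hyperbolic entropy this gives a width-free generalization bound (Corollary~\ref{cor:gen}).
\item \textbf{Phase transition.} In two-layer networks of width $N$, the number of active neurons jumps from at most $K$ to order $N$ as $p$ crosses $2$ (Theorem~\ref{thm:phase}). Here we also prove that training fits the data.
\end{itemize}
The local max-margin theorem needs smoothness and does not cover the exact ReLU. The dense half of the transition does. For the leaky ReLU on linearly separable data we prove a weaker form of the sparse half, with no genericity assumption.

\paragraph{Related work.}
\begin{itemize}[leftmargin=*]
\item \textbf{Max-margin results.} For linear models the bias of mirror methods is described in \cite{Sun,Pesme}. For homogeneous networks, the results on gradient flow \cite{LL,JT}, steepest descent \cite{TVK}, Adam and Muon \cite{GV}, and mirror flow \cite{JM} are all of first order. Vardi, Shamir and Srebro \cite{VSS} give positive and negative results on the optimality of gradient flow limits for specific architectures, and ask which failures persist under random initialization. Chizat and Bach \cite{CB} obtain global optimality for two layers of infinite width, assuming convergence.
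\item \textbf{Saddle avoidance and genericity.} Avoidance of finite strict saddles is classical \cite{Lee}, and has nonsmooth versions \cite{DD}. Nondegeneracy is usually obtained from as many perturbation parameters as there are variables \cite{SR,DIL}. Our treatment of generic learning rates is of that kind. Theorem~\ref{thm:morse} rests instead on Ax's theorem \cite{Ax} and on a dimension count that Bays, Kirby and Wilkie \cite{BKW} used for generic powers.
\item \textbf{Sparsity from concave penalties.} Concave implicit penalties appear for deep diagonal and convolutional linear networks in \cite{Gun}. Pieper and Petrosyan \cite{PP} show that local minimizers of an explicit concave penalty on a shallow network have at most $K$ neurons. Our Lemma~\ref{lem:static} applies this known concavity principle layer by layer. The new point is that unregularized training reaches such minimizers.
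\end{itemize}

\section{Preliminaries}

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line.

\paragraph{Neural network and loss.}
The data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i\in[K]$. For a network $f:\R^n\times\R^d\to\R$ we write $q_i(\theta)=y_if(\theta,x_i)$, $q_{\min}=\min_iq_i$ and $\Loss=\sum_ie^{-q_i}$.

\begin{assumption}[Homogeneity]\label{ass:hom}
The network $f$ is semialgebraic, and locally Lipschitz in $\theta$. There are $L\ge1$ and $L'>0$ with $f(c\theta,c'x)=c^L(c')^{L'}f(\theta,x)$ for all $c,c'>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
For each $x$, the gradient $\nabla_\theta f$ exists and is locally Lipschitz. For all $e,e'\in[n]$, the derivative $\partial_e\partial_{e'}f$ exists and is continuous on $\{\theta_e\theta_{e'}\neq0\}$.
\end{assumption}

Assumption~\ref{ass:hom} is always in force. Our first example is the fully connected network with $H$ hidden layers,
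\begin{equation}\label{eq:deep}
f(\theta,x)=W_1\sigma\big(W_2\cdots\sigma(W_{H+1}x)\big),
\end{equation}
where $\sigma$ is positively homogeneous of rational degree $k\ge1$. It satisfies Assumption~\ref{ass:smooth} if $k>2$ or $\sigma(v)=v^2$. The second is the two-layer network with neurons $\theta_j=(a_j,w_j)$,
\begin{equation}\label{eq:two}
f(\theta,x)=\sum_{j=1}^N\psi_\varepsilon(\theta_j,x),\qquad
\psi_\varepsilon\big((a,w),x\big)=\frac a2\Big(w^\top x+\sqrt{(w^\top x)^2+\varepsilon^2|(a,w)|^2|x|^2}\Big).
\end{equation}
For $\varepsilon=0$ this is a ReLU network. For every $\varepsilon>0$ it satisfies Assumption~\ref{ass:smooth}, since $\psi_\varepsilon(\cdot,x)$ is $2$-homogeneous and smooth away from the origin. For \eqref{eq:two} we set $H=k=1$. A neuron is \emph{active} if one of its incoming or outgoing weights is nonzero.

\paragraph{Mirror potentials.}
We use the family
\[
R(\theta)=\sum_{e=1}^n\kappa_e\rho(\theta_e),\qquad \rho''(v)=(v^2+\lambda)^{p/2-1},\qquad \rho'(0)=0,
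\]
with $p\ge1$, $\lambda>0$ and $\kappa_e>0$. For $1<p<2$ we also allow $\lambda=0$, in which case $\rho$ is a multiple of $|v|^p$. The case $p=1$ is the hyperbolic entropy, and $p=2$ is gradient flow. The numbers $1/\kappa_e$ are per-parameter learning rates, and the standard algorithm has $\kappa=\mathbf 1$. Put
\[
P(\theta)=\sum_e\kappa_e(\theta_e^2+\lambda)^{p/2},\qquad
M(\theta)=\diag\big(\kappa_e^{-1}(\theta_e^2+\lambda)^{1-p/2}\big),\qquad
\phi(\theta)=\Big(\sum_e\kappa_e|\theta_e|^p\Big)^{1/p}.
\]
Here $M$ is the inverse Hessian of $R$, $P/p$ is the dual potential of \cite{JM} up to an additive constant, and $\phi$ is the horizon function. We have $M\nabla P=p\theta$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\langle\theta,g\rangle^2\le P(\theta)\,g^\top M(\theta)g\qquad\text{for all }g\in\R^n.
\end{equation}

\paragraph{Mirror flow.}
A solution is a curve for which $z_t=\nabla R(\theta_t)$ is locally absolutely continuous and, for almost every $t$,
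\begin{equation}\label{eq:flow}
\dot z_t=\sum_ie^{-q_i(\theta_t)}h_{i,t},\qquad h_{i,t}\in\partial^\circ q_i(\theta_t).
\end{equation}
The Clarke subgradients $h_i$ obey the chain rule along such curves \cite{DDKL} and Euler's identity $\langle\theta,h_i\rangle=Lq_i$ \cite{LL}. Since $\dot\theta=M\dot z$, we get $\dot P=pL\sum_iq_ie^{-q_i}\le pLK$, so solutions exist for all $t\ge0$. The map $(\nabla R)^{-1}$ is $C^1$. Under Assumption~\ref{ass:smooth}, \eqref{eq:flow} is therefore an ordinary differential equation for $z$ with a locally Lipschitz vector field. A solution \emph{fits the data} if $\Loss(\theta_{t_0})<1$ for some $t_0$.

\paragraph{Margin.}
The margin is $\gamma=q_{\min}/\phi^L$ and the soft margin is $\tilde\gamma=\log(1/\Loss)/P^{L/p}$. When $\Loss<1$ we have $0<\tilde\gamma\le\gamma$. The max-margin problem is
\begin{equation}\label{eq:P}
\min_{\theta\in\R^n}\ F(\theta):=\tfrac1p\phi(\theta)^p\qquad\text{subject to}\qquad q_i(\theta)\ge1\ \text{ for all }i\in[K].
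\end{equation}
Since $F(\theta/q_{\min}^{1/L})=\gamma^{-p/L}/p$, its strict local minimizers correspond to the strict local maximizers of $\gamma$ among directions with $\gamma>0$. The same holds without strictness. Samples with $q_i=1$ are \emph{support vectors}.

The next lemma is \cite[Theorem~4.5]{JM}. We recall the argument because we allow $\lambda=0$.

\begin{lemma}\label{lem:mono}
If $\Loss(\theta_{t_0})<1$, then $\tilde\gamma$ is nondecreasing on $[t_0,\infty)$, $P\to\infty$ and $\Loss\to0$.
\end{lemma}

\begin{proof}
We have $\dot P/p=\langle\theta,\dot z\rangle\ge L\Loss\log(1/\Loss)$, and $-\dot\Loss=\dot z^\top M\dot z\ge\langle\theta,\dot z\rangle^2/P$ by \eqref{eq:cs}. Hence $\frac d{dt}\log\log(1/\Loss)\ge\frac Lp\frac d{dt}\log P$, which is the monotonicity. If the increasing function $P$ were bounded, $\Loss$ would stay in a compact subset of $(0,1)$ and $\dot P\ge c$, a contradiction. Finally, $\log(1/\Loss)\ge\tilde\gamma(\theta_{t_0})P^{L/p}\to\infty$.
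\end{proof}

\section{Nondegeneracy for generic mirror maps}

A sphere shows that the Euclidean norm can be fully degenerate on an algebraic manifold. The following theorem says that only finitely many exponents admit any degeneracy.

\begin{theorem}[Morse property of $L_p$ norms]\label{thm:morse}
Let $Y\subset(0,\infty)^n$ be a semialgebraic $C^2$ submanifold and fix $\kappa\in(0,\infty)^n$. For all but finitely many $p>0$, every critical point of $\frac1p\sum_e\kappa_e\theta_e^p$ on $Y$ is nondegenerate.
\end{theorem}

\begin{proof}[Proof sketch]
Otherwise there is an analytic curve $\theta(p)$ of degenerate critical points. Let $r_1$ be the dimension of the smallest algebraic subtorus containing it. Criticality and degeneracy confine $(p,\theta,\theta^p)$ to a semialgebraic set of dimension at most $r_1$. Ax's theorem forces transcendence degree at least $r_1+1$. See Appendix~\ref{app:morse}.
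\end{proof}

We apply the theorem to the faces of \eqref{eq:P}. For nonempty $I\subset[n]$ and $S\subset[K]$, let
\[
Y_{I,S}=\{\theta:\ \operatorname{supp}\theta=I,\ \ q_i(\theta)=1\text{ for all }i\in S\},
\]
and let $\nabla_I$ be the gradient in the coordinates of $I$.

\begin{definition}\label{def:nondeg}
Problem \eqref{eq:P} is \emph{nondegenerate} if the following hold for all $I$ and $S$.
\begin{enumerate}[label=(N\arabic*),leftmargin=*]
\item The vectors $\nabla_Iq_i$, $i\in S$, are linearly independent at each point of $Y_{I,S}$.
\item The function $F$ has finitely many critical points on $Y_{I,S}$, and all are nondegenerate.
\item At these critical points, $q_j\ne1$ for all $j\notin S$.
\item If $p=1$, then at these critical points $|\sum_{i\in S}\mu_i\partial_eq_i|\ne\kappa_e$ for all $e\notin I$.
\end{enumerate}
Here the multipliers $\mu_i$ are defined by $\nabla_IF=\sum_{i\in S}\mu_i\nabla_Iq_i$.
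\end{definition}

In a nondegenerate problem no multiplier vanishes. Indeed, suppose $\mu_j=0$. Then $S\setminus\{j\}$ is nonempty because $\nabla_IF\ne0$, and the point is critical on $Y_{I,S\setminus\{j\}}$. This contradicts (N3).

\begin{lemma}[Genericity]\label{lem:generic}
Under Assumption~\ref{ass:smooth}, problem \eqref{eq:P} is nondegenerate for all labels in each of the following cases.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $\kappa=\mathbf1$, the exponent $p\in(1,2)$ avoids a finite set that depends only on $f$ and $K$, and $(x_1,\dots,x_K)$ avoids a null set.
\item $p\in[1,2)$ is arbitrary, and $(\kappa,x_1,\dots,x_K)$ avoids a null set.
\end{enumerate}
The null sets may depend on $p$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

Case (G1) concerns the unmodified algorithm. Case (G2) includes the hyperbolic entropy, with learning rates drawn from any density, however concentrated.

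\section{Late-phase local max-margin characterization}

\paragraph{Implicit bias description.}
We can now identify the limits that training selects.

\begin{theorem}[Local max-margin]\label{thm:main}
Let Assumption~\ref{ass:smooth} hold, let $1\le p<2$, and let \eqref{eq:P} be nondegenerate, as it is in cases \textup{(G1)} and \textup{(G2)}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every solution that fits the data, $\theta_t/(\log t)^{1/L}$ converges to a KKT point $\bar\theta$ of \eqref{eq:P}.
\item For Lebesgue-almost every initialization whose solution fits the data, $\bar\theta$ is a strict local minimizer of \eqref{eq:P}.
\item Every local minimizer of \eqref{eq:P} is the limit $\bar\theta$ for a nonempty open set of initializations.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
After a change of time, the normalized parameters descend an exponential penalty function for \eqref{eq:P}. Their limit set is connected and consists of critical points, so it is a single point. The normalized sample weights obey a Lotka--Volterra equation and converge to the multipliers. Two solutions that differ along an unstable dual direction cannot both remain near a saddle, so Fubini's theorem gives (ii). Part (iii) follows from Lemma~\ref{lem:mono}. See Appendix~\ref{app:main}.
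\end{proof}

Optimality in (ii) holds in the full parameter space, including the weights that vanish in $\bar\theta$. Reviving a neuron at size $\delta$ costs order $\delta^p$ and gains at most order $\delta^2$. For $p<2$, dead neurons thus cannot spoil local optimality as they do for gradient flow in \cite{VSS}. By (iii), no smaller set of limits can appear in (ii).

\paragraph{Sparse feature learning.}
The next lemma needs neither smoothness nor genericity, so it includes ReLU networks.

\begin{lemma}\label{lem:static}
Consider \eqref{eq:deep} or \eqref{eq:two} with $p<k+1$. Let $\bar\theta$ be a local minimizer of \eqref{eq:P} with set of support vectors $S$. Then the $l$th hidden layer, counted from the output, has at most $|S|^l$ active neurons. For \eqref{eq:deep} with $p=1$, a strict local minimizer has at most $|S|+\dots+|S|^{H+1}$ nonzero weights.
\end{lemma}

\begin{proof}[Proof sketch]
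A layer with too many active neurons can be reweighted without changing the outputs on $S$, and $F$ is strictly concave along this path. See Appendix~\ref{app:sparse}.
\end{proof}

\begin{theorem}[Implicit pruning]\label{thm:sparse}
Consider a network \eqref{eq:deep} or \eqref{eq:two} of any depth and widths that satisfies Assumption~\ref{ass:smooth}, in case \textup{(G1)} or \textup{(G2)}. For almost every initialization whose solution fits the data, the limit $\bar\theta$ has at most $|S|^l\le K^l$ active neurons in the $l$th hidden layer from the output, where $S$ is its set of support vectors. For \eqref{eq:deep} with the hyperbolic entropy, it has at most $(H+1)|S|^{H+1}$ nonzero weights.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:generic}, Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:static}.
\end{proof}

These bounds do not involve the widths, the input dimension, $\lambda$ or the scale of the initialization. They give deep networks an analog of the classical bound for support vector machines, which is informative when support vectors are few.

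\begin{corollary}[Support vector bound]\label{cor:gen}
Consider \eqref{eq:deep} with $\sigma(v)=\max(v,0)^k$ for an integer $k\ge3$, and let $p=1$. Draw $K\ge2$ independent samples from a distribution whose inputs have a density. Draw $\kappa$ and $\theta_0$ from densities, independently of each other and of the samples. With probability at least $1-\delta$, either the solution does not fit the data, or the classifier $\bar\theta$ has test error at most
\[
C\,\frac{|S|^{H+1}\log^2(dK)+\log(1/\delta)}{K},
\]
where $C$ depends only on $H$ and $k$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

\paragraph{The sparse-to-dense transition.}
For two layers we can drop the assumption that training fits the data and locate the critical degree. A \emph{limit direction} is a limit point of $\theta_t/\phi(\theta_t)$.

\begin{theorem}[Phase transition]\label{thm:phase}
Let $f=\sum_{j=1}^N\psi(\theta_j,x)$, where $\psi$ is either $\psi_\varepsilon$ with $\varepsilon\ge0$ or the leaky ReLU neuron $a\max(w^\top x,\alpha w^\top x)$ with $0<\alpha<1$. Fix $p$, $\lambda$ and a dataset that some network of this type separates. Let $\kappa_e\in[1,2]$, and draw the initial weights independently from a fixed centered Gaussian. With probability tending to one as $N\to\infty$, every solution fits the data and the following hold.
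\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $p>2$, every limit direction has at least $cN$ active neurons, with $c>0$ independent of $N$.
\item If $p<2$, $\psi=\psi_\varepsilon$ with $\varepsilon>0$, and \eqref{eq:P} is nondegenerate at every width, the limit has at most $K$ active neurons. The weights of all other neurons stay bounded.
\item If $p<2$, $\psi$ is the leaky ReLU neuron, and some $w^*$ has $y_ix_i^\top w^*\ge1$ for all $i$, every limit direction has $o(N)$ active neurons.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Training fits the data before a typical neuron has moved far. For $p>2$ this produces a margin of order $N^{1-2/p}$, which persists and requires order $N$ neurons. Part (b) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:static}. In (c), the most unbalanced neuron drives the loss to zero before most others can diverge. See Appendix~\ref{app:phase}.
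\end{proof}

For $\kappa=\mathbf1$, Lemma~\ref{lem:generic} gives the nondegeneracy in (b) for all $p\in(1,2)$ outside a countable set and almost every dataset. Parts (a) and (c) need no genericity, and (c) includes the unweighted hyperbolic entropy.

\section{Conclusion and future work}

For smooth homogeneous networks and generic mirror maps of degree below two, the implicit bias is exactly local margin maximization. As a consequence, training without any regularizer reduces a network to a size that does not depend on its width. For two-layer networks with $2$-homogeneous neurons, the degree $p=2$ of gradient flow separates this behavior from dense feature learning.

Three gaps remain. The proof of Theorem~\ref{thm:main}(ii) uses that the flow is invertible, which fails for the exact ReLU because trajectories can merge on activation boundaries. The exceptional exponents in (G1) are not explicit, and at $p=1$ we need generic learning rates. Finally, we treat continuous time only. It would also be interesting to know whether the bound $K^l$ can be made polynomial in the depth.

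\appendix

\section{Proof of Theorem~\ref{thm:morse}}\label{app:morse}

\emph{Definable} means definable with parameters in the real exponential field, which is o-minimal \cite{Wilkie}. We use the following standard consequences \cite{vdD,vdDM}. A definable subset of $\R$ is a finite union of points and intervals. A discrete definable set is finite. A definable set is null exactly when its interior is empty. A definable family of nonempty sets has a definable selection. A definable function of one variable is analytic outside a finite set.

We also use Ax's theorem for a single derivation.

\begin{theorem}[{\cite[Theorem~3]{Ax}}]\label{thm:ax}
Let $\mathcal M$ be a differential field of characteristic zero with field of constants $\mathcal C$. Let $m\ge1$, and let $v_1,\dots,v_m,w_1,\dots,w_m$ be nonzero elements with $v_j'=w_j'/w_j$. If the $v_j$ are $\Q$-linearly independent modulo $\mathcal C$, then $\trdeg_{\mathcal C}\mathcal C(v,w)\ge m+1$.
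\end{theorem}

The set of pairs $(p,\theta)$ such that $\theta$ is a degenerate critical point for the exponent $p$ is definable. Suppose that infinitely many $p$ occur. Then on some open interval there is an analytic map $p\mapsto\theta(p)$ whose values are such points.

Let $\mathcal M$ be the fraction field of the real analytic functions on this interval, with derivation $d/dp$. Its field of constants is $\R$. It contains the identity function $p$ and the functions
\[
\theta_e,\qquad \ell_e=\log\theta_e,\qquad \eta_e=\theta_e^p=\exp(p\ell_e).
\]
Let $V$ be the $\Q$-span of $\ell_1,\dots,\ell_n$ and let $r_1=\dim_\Q V$. The next two lemmas contradict each other, which proves the theorem.

\begin{lemma}
$\trdeg_\R\R(p,\theta,\eta)\le r_1$.
\end{lemma}

\begin{proof}
Products, quotients and exponentials of vectors are taken coordinatewise. Let $\mathcal V\subset\R^n$ be the subspace cut out by the integer linear relations among the functions $\ell_e$. It has dimension $r_1$ and contains the vectors $\ell(p)$ and $p\ell(p)$. The set $\mathbb T=\exp(\mathcal V)$ is defined by finitely many monomial equations, so it is semialgebraic. Since $\theta(p)$ is critical, the pair $(\theta(p),\eta(p))$ lies in the semialgebraic set
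\[
Z=\{(\theta,\eta)\in(Y\cap\mathbb T)\times\mathbb T:\ \kappa\eta/\theta\perp T_\theta Y\}.
\]

We claim that $\dim Z\le r_1$. Partition $Y\cap\mathbb T$ into finitely many smooth semialgebraic manifolds. Let $\theta$ lie in a piece $Y'$ of dimension $j$. Then $W=\{v/\theta:v\in T_\theta Y'\}$ is a $j$-dimensional subspace of $\mathcal V$. Let $\Pi$ be the orthogonal projection onto $W$. If $(\theta,\exp\zeta)\in Z$, then $\zeta$ is a zero of the map
\[
\mathcal V\to W,\qquad\zeta\mapsto\Pi(\kappa\exp\zeta).
\]
Its derivative is $\Pi\diag(\kappa\exp\zeta)$, whose restriction to $W$ is positive definite. The map is thus a submersion, and the fiber of $Z$ over $\theta$ has dimension at most $r_1-j$. This proves the claim.

Let $\mathrm{II}$ be the second fundamental form of $Y$, which is semialgebraic. For $(\theta,\eta)\in Z$ and $p\in\R$, consider the quadratic form
\[
v\mapsto(p-1)\sum_e\frac{\kappa_e\eta_e}{\theta_e^2}v_e^2+\big\langle\kappa\eta/\theta,\ \mathrm{II}_\theta(v,v)\big\rangle\qquad\text{on }T_\theta Y.
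\]
When $\eta=\theta^p$, this is the Hessian at the critical point $\theta$. The coefficient of $p-1$ is positive definite. So for fixed $(\theta,\eta)$ the form is degenerate for only finitely many $p$. The triples $(p,\theta,\eta)\in\R\times Z$ at which it is degenerate therefore form a semialgebraic set of dimension at most $r_1$. Any $r_1+1$ coordinates satisfy a nonzero real polynomial on this set. The set contains our curve, and the lemma follows.
\end{proof}

\begin{lemma}
$\trdeg_\R\R(p,\theta,\eta)\ge r_1+1$.
\end{lemma}

\begin{proof}
Let $\bar V$ be the image of $V$ in the $\R(p)$-vector space $\mathcal M/\R(p)$. Let $r_2$ be the dimension of its $\R(p)$-span. All other dimensions below are over $\Q$. Put
\[
m=\dim\big((V+pV+\R)/\R\big).
\]
Choose a basis of this quotient among the $\ell_e$ and $p\ell_e$. Theorem~\ref{thm:ax} gives $\trdeg_\R\R(p,\ell,\theta,\eta)\ge m+1$. This also holds if $m=0$, because $p$ is transcendental over $\R$. All $\ell_e$ are affine combinations over $\R(p)$ of $r_2$ of them, so
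\[
\trdeg_\R\R(p,\theta,\eta)\ge m+1-r_2.
\]

It remains to show that $m\ge r_1+r_2$. Let $V_0=V\cap\R(p)$, so that $r_1=\dim V_0+\dim\bar V$. Reduction modulo $\R(p)$ gives
\begin{equation}\label{eq:count}
m\ge\dim(\bar V+p\bar V)+\dim\big((V_0+pV_0+\R)/\R\big).
\end{equation}

The first term is bounded as in \cite{BKW}. Let $A_j=\bar V+p\bar V+\dots+p^j\bar V$. Multiplication by $p$ maps $A_j/A_{j-1}$ onto $A_{j+1}/A_j$. Hence $\dim A_j\le\dim A_0+j\dim(A_1/A_0)$. Also $\dim A_j\ge(j+1)r_2$, since $\bar V$ contains $r_2$ elements that are independent over $\R(p)$. Letting $j\to\infty$ gives $\dim A_1\ge\dim\bar V+r_2$.

For the second term, write $V_0=V_-\oplus V_+$, where $V_-$ consists of the rational functions in $V_0$ that vanish at infinity. Suppose that $v_-+pv_+=c_0\in\R$ with $v_\pm\in V_\pm$. Then $v_+=(c_0-v_-)/p$ vanishes at infinity, so $v_+=0$. Then $v_-$ is constant, so $v_-=0$. Thus $(v_-,v_+)\mapsto v_-+pv_+$ is injective modulo $\R$, and the second term in \eqref{eq:count} is at least $\dim V_0$. Adding the two bounds gives $m\ge r_1+r_2$.
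\end{proof}

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

There are finitely many choices of the labels, $I$ and $S$, so we fix them. All exceptional sets below are definable, hence measurable.

\paragraph{Condition (N1).}
Fix the inputs. On the vectors with support $I$, the map $(q_i)_{i\in S}$ is semialgebraic and $C^2$. Its critical values form a null set by the semialgebraic Sard theorem. Replacing each $x_i$ by $c_ix_i$ turns $Y_{I,S}$ into the level set $\{q_i=c_i^{-L'},\ i\in S\}$. So (N1) holds for almost every $(c_i)$. By polar coordinates it holds for almost all inputs. It makes $Y_{I,S}$ a semialgebraic $C^2$ manifold, which we treat one orthant of $\R^I$ at a time, changing signs as needed.

\paragraph{Condition (N2).}
Nondegenerate critical points are isolated and the critical set is definable, so finiteness follows from nondegeneracy.

In case (G1), let $B$ be the set of $(p,x_1,\dots,x_K)$ for which (N1) holds and (N2) fails. For fixed inputs, only finitely many $p$ occur by Theorem~\ref{thm:morse}. So $B$ is null, and its slice $B_p$ is null for almost every $p$. The set of $p$ for which $B_p$ has nonempty interior is then definable and null, hence finite.

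In case (G2), fix inputs that satisfy (N1). In the coordinates $|\theta_e|^p/p$, the function $F$ is linear with gradient $\kappa_I$. A linear function has a degenerate critical point on a $C^2$ submanifold of $\R^I$ exactly when its gradient is a critical value of the map $(\text{point},\text{normal vector})\mapsto\text{normal vector}$. This is a $C^1$ map between manifolds of dimension $|I|$. By Sard's theorem, (N2) holds for almost every $\kappa_I$.

\paragraph{Conditions (N3) and (N4).}
The finitely many critical points on $Y_{I,S}$ and their multipliers depend only on $p$, $\kappa_I$ and $(x_i)_{i\in S}$. For each of these points and each $j\notin S$, the equation $q_j=1$ holds for at most one $x_j$ on each ray. For $e\notin I$, equality in (N4) holds for at most one value of $\kappa_e$. Fubini's theorem completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

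\subsection{Mirror flow as a penalty method}

For $s\ge0$ let $r=e^s$ and $\beta=r^L$. Define $t=t(s)$ by $t(0)=0$ and $dt/ds=r^{p-L}e^\beta$. This change of time is the same for all solutions, and $\log t/\beta\to1$. A prime denotes $d/ds$. Put
\[
u=\theta/r,\qquad \xi=r^{1-p}\nabla R(\theta),\qquad \mu_i=e^{-\beta(q_i(u)-1)},\qquad G=\sum_i\mu_i\nabla q_i(u).
\]
Let $P_s$ and $M_s$ be $P$ and $M$ with $\lambda$ replaced by $\lambda r^{-2}$, evaluated at $u$. By homogeneity, \eqref{eq:flow} becomes $z'=r^{p-1}G$, so $\theta'=rM_sG$. Using $\log\mu_i=\beta-q_i(\theta)$, we obtain
\begin{equation}\label{eq:norm}
\xi'=G-(p-1)\xi,\qquad u'=M_sG-u,\qquad(\log\mu_i)'=\beta\big(L-\nabla q_i(u)^\top M_sG\big).
\end{equation}
The middle equation reads
\begin{equation}\label{eq:energy}
u'=-M_s\nabla_uE,\qquad E(u,s)=\frac1pP_s(u)+\frac1\beta\sum_ie^{-\beta(q_i(u)-1)}.
\end{equation}
This is a descent flow for the exponential penalty of \eqref{eq:P}, a scheme studied for convex problems in \cite{AC}.

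\subsection{Convergence to a KKT point}

Consider a solution that fits the data, and take $s$ large.

\paragraph{Step 1: bounds.}
Let $m=\sum_i\mu_i=e^\beta\Loss$ and $\ell=\beta^{-1}\log(1/\Loss)=1-\beta^{-1}\log m$. Then $q_i(u)\ge\ell\ge c/\beta$. Since $\tilde\gamma=\ell/P_s^{L/p}$, Lemma~\ref{lem:mono} gives $P_s\le C\ell^{p/L}$. By \eqref{eq:norm},
\[
(\log m)'=\beta\big(L-G^\top M_sG/m\big).
\]

If $m\ge1$, then $\ell\le1$ and $P_s\le C$. Euler's identity gives $\langle u,G\rangle\ge Lm\ell$, so \eqref{eq:cs} yields $G^\top M_sG/m\ge cm\ell^2$. Now $m\ell^2\ge m/4$ when $\ell\ge1/2$, and $m\ell^2\ge ce^{\beta/2}\beta^{-2}$ otherwise. Hence $m'<0$ whenever $m$ and $s$ are large.

If $m\le1$, then $1\le\ell\le1+\log(1/m)$ and $|u|\le C\ell^{1/L}$. Since $\|M_s\|\le C(1+|u|)$ and $|\nabla q_i(u)|\le C|u|^{L-1}$, we get $G^\top M_sG/m\le Cm(1+\log(1/m))^2$. Hence $m'>0$ whenever $m$ is small.

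So $c\le m\le C$. It follows that $\ell\to1$, that $u$ is bounded, and that $q_{\min}(u)\to1$.

\paragraph{Step 2: convergence of $u$.}
We have $\partial_sP_s\le0$, so
\[
\partial_sE\le\frac L\beta\sum_i\mu_i(\log\mu_i-1)\le\frac C\beta.
\]
As $M_s$ is bounded, \eqref{eq:energy} gives $\frac d{ds}E\le-c|u'|^2+C/\beta$. Since $E\ge0$, we conclude that $\int^\infty|u'|^2\,ds<\infty$.

Let $u(s_k)\to\bar u$ with $s_k\to\infty$. Moving each $s_k$ by at most $1$ does not change the limit. We may therefore assume that $u'(s_k)\to0$ and, along a subsequence, that $\mu(s_k)\to\bar\mu\ge0$. Put
\[
I=\operatorname{supp}\bar u,\qquad S=\{i:q_i(\bar u)=1\},\qquad
\bar M=\diag(\kappa_e^{-1}|\bar u_e|^{2-p}),\qquad\bar G=\sum_i\bar\mu_i\nabla q_i(\bar u).
\]
The sets $I$ and $S$ are nonempty, $\bar\mu$ vanishes outside $S$, and $\bar M\bar G=\bar u$. The last equation says $\bar G_I=\nabla_IF(\bar u)$. So $\bar u$ is a critical point of $F$ on $Y_{I,S}$, and $\bar\mu_i>0$ for $i\in S$ because multipliers do not vanish. The limit set of $u$ is connected, and it is finite by (N2). Hence $u\to\bar u$.

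\paragraph{Step 3: convergence of $\mu$.}
For $i\notin S$ we have $\mu_i\le e^{-c\beta}\to0$. Let $J(u)$ be the matrix with rows $\nabla q_i(u)^\top$, $i\in S$. Put $\bar J=J(\bar u)$ and $\Gamma=\bar J\bar M\bar J^\top$. By (N1), $\Gamma$ is positive definite. Moreover $\Gamma\bar\mu_S=\bar J\bar u=L\mathbf1$. Consider Volterra's Lyapunov function
\[
D=\sum_{i\in S}\Big(\mu_i-\bar\mu_i-\bar\mu_i\log\frac{\mu_i}{\bar\mu_i}\Big).
\]
Since $\mu$ is bounded, \eqref{eq:norm} gives
\[
D'=\sum_{i\in S}(\mu_i-\bar\mu_i)(\log\mu_i)'=-\beta\big((\mu_S-\bar\mu_S)^\top\Gamma(\mu_S-\bar\mu_S)+o(1)\big).
\]
Fix $\delta>0$. If $D\ge\delta$, then $\mu_S$ is bounded away from $\bar\mu_S$, so $D'\le-1$ once $s$ is large. Hence $D\to0$ and $\mu\to\bar\mu$.

\paragraph{Step 4: vanishing coordinates.}
Let $e\notin I$. We use $\xi_e'=G_e-(p-1)\xi_e$ and $G_e\to\bar G_e$. If $p>1$, then $\xi_e\to\bar G_e/(p-1)$, while $|\xi_e|\le\kappa_e|u_e|^{p-1}/(p-1)\to0$. If $p=1$, then $\xi_e/s\to\bar G_e$, while $|\xi_e|=\kappa_e\operatorname{arcsinh}(r|u_e|/\sqrt\lambda)\le\kappa_es+C$. Together with (N4), this gives
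\begin{equation}\label{eq:off}
\bar G_e=0\quad\text{if }p>1,\qquad\qquad|\bar G_e|<\kappa_e\quad\text{if }p=1.
\end{equation}
Thus $\bar G\in\partial F(\bar u)$, and $\bar\theta=\bar u$ is a KKT point. This proves (i).

\subsection{Saddles attract a null set}

We keep the notation attached to a limit $\bar u$. Let $\bar J_I$ consist of the columns of $\bar J$ in $I$, and let $\bar M_I$ be the invertible $I\times I$ block of $\bar M$. The other entries of $\bar M$ vanish because $p<2$. Put
\[
T=\ker\bar J_I,\qquad \mathcal N=\sum_{i\in S}\bar\mu_i\nabla_I^2q_i(\bar u),\qquad\mathcal H=(p-1)\bar M_I^{-1}-\mathcal N.
\]
The Hessian of $F$ on $Y_{I,S}$ at $\bar u$ is the restriction of $\mathcal H$ to $T$.

\begin{lemma}\label{lem:saddle}
If $v^\top\mathcal Hv<0$ for some $v\in T$, then the initializations whose solutions fit the data and satisfy $u\to\bar u$ form a null set.
\end{lemma}

\begin{proof}
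Let $\mathcal X(s_0,\epsilon)$ be the set of values $\xi(s_0)$ whose solutions satisfy
\[
|u-\bar u|+|\mu-\bar\mu|\le\epsilon\qquad\text{for all }s\ge s_0.
\]
This set is closed. We show that it is null when $\epsilon$ is small and $s_0$ is large. That suffices. Indeed, by Step~3 each solution in question passes through $\mathcal X(s_0,\epsilon)$ for some large integer $s_0$, and the map $\xi(s_0)\mapsto\theta_0$ is locally Lipschitz on its domain.

Take two such solutions $(u,\xi,\mu)$ and $(\tilde u,\tilde\xi,\tilde\mu)$, and write $\Delta$ for differences between them. In this proof $o(1)$ tends to zero as $\epsilon\to0$ and $s_0\to\infty$, uniformly over $s\ge s_0$ and over the two solutions. The symbol $\omega$ stands for any vector of norm at most $o(1)|\Delta\xi|$.

\emph{The difference equation.}
At fixed $s$ we have $\partial u/\partial\xi=M_s=\bar M+o(1)$, so
\begin{equation}\label{eq:du}
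\Delta u=\bar M\Delta\xi+\omega.
\end{equation}
In particular $\Delta u_{I^c}=\omega$. By \eqref{eq:norm},
\[
\Delta\xi'=J(u)^\top\Delta\mu_S-(p-1)\Delta\xi+\varrho,\qquad
\varrho=\sum_{i\in S}\tilde\mu_i\,\Delta\nabla q_i+\sum_{i\notin S}\Delta(\mu_i\nabla q_i).
\]
For $i\notin S$, the map $u\mapsto\mu_i\nabla q_i$ has Lipschitz constant at most $C\beta e^{-c\beta}$ near $\bar u$. In the first sum, change the coordinates outside $I$ first and those in $I$ second. The two parts of Assumption~\ref{ass:smooth} then give
\begin{equation}\label{eq:rho}
|\varrho|\le C|\Delta u|,\qquad\varrho_I=\mathcal N\Delta u_I+\omega.
\end{equation}
For $i\in S$, both $\mu_i$ and $\tilde\mu_i$ equal $\bar\mu_i+o(1)$. The mean value theorem gives $\Delta\mu_i=-\beta(\bar\mu_i+o(1))\Delta q_i$. With $\Lambda=\diag(\bar\mu_S)$, this yields
\begin{equation}\label{eq:dmu}
\Delta\mu_S=-\beta\big(\Lambda\bar J\bar M\Delta\xi+\omega\big).
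\end{equation}

\emph{Isolating the stiff term.}
Only \eqref{eq:dmu} contains the unbounded factor $\beta$. To confine it to one block, write
\[
\Delta\xi=\mathcal B(u)(a,v,b):=J(u)^\top a+(\bar M_I^{-1}v,\ b),\qquad a\in\R^S,\quad v\in T,\quad b\in\R^{I^c}.
\]
By (N1), $\bar J_I^\top$ is injective and $\R^I=\operatorname{range}\bar J_I^\top\oplus\bar M_I^{-1}T$. So $\mathcal B(\bar u)$ is invertible and $\mathcal B(u)^{-1}=\mathcal B(\bar u)^{-1}+o(1)$. By \eqref{eq:du},
\begin{equation}\label{eq:du2}
\Delta u_I=v+O(|a|)+\omega,\qquad\bar J\bar M\Delta\xi=\Gamma a+\omega.
\end{equation}
The functions $a,v,b$ are locally Lipschitz in $s$. Also $u'=M_sG-u=o(1)$, so $\frac d{ds}J(u)=o(1)$ almost everywhere. Differentiating the decomposition gives
\[
(a'-\Delta\mu_S,\ v',\ b')+(p-1)(a,v,b)=\mathcal B(u)^{-1}(\varrho+\omega)=\mathcal B(\bar u)^{-1}\varrho+\omega.
\]
Give $T$ the inner product $\langle w,v\rangle_*=w^\top\bar M_I^{-1}v$. The $T$-component $\hat v$ of $\mathcal B(\bar u)^{-1}\varrho$ satisfies $\langle w,\hat v\rangle_*=w^\top\varrho_I$ for all $w\in T$. Define the self-adjoint operator $A$ on $T$ by $\langle w,Av\rangle_*=-w^\top\mathcal Hv$. Then \eqref{eq:rho}--\eqref{eq:du2} give, almost everywhere,
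\begin{equation}\label{eq:system}
\begin{aligned}
a'&=-\beta(\Lambda\Gamma a+\omega),\\
v'&=Av+O(|a|)+\omega,\\
b'&=-(p-1)b+O(|a|+|v|)+\omega.
\end{aligned}
\end{equation}

\emph{An invariant cone.}
By hypothesis $A$ has a positive eigenvalue. Let $\nu$ be the smallest one. Split $v=v_++v_-$ along the eigenspaces with positive and with nonpositive eigenvalues. Put $|a|_\Gamma^2=a^\top\Gamma a$, and note that $a^\top\Gamma\Lambda\Gamma a\ge c|a|_\Gamma^2$. For $\delta\in(0,1)$ let
\[
U=|v_+|_*,\qquad V=\max\big\{|v_-|_*,\ \delta^{-1}|a|_\Gamma,\ \delta|b|\big\}.
\]
While $V\le2U$ we have $|a|\le C\delta U$ and $|\Delta\xi|\le CU/\delta$, with $C$ independent of $\delta$. Then \eqref{eq:system} gives
\begin{align*}
U'&\ge\big(\nu-C\delta-o(1)/\delta\big)U,\\
\max\big\{|v_-|_*',\ \delta|b|'\big\}&\le\big(C\delta+o(1)/\delta\big)U,\\
|a|_\Gamma'&\le-\beta\big(c\delta-o(1)/\delta\big)U\qquad\text{if }|a|_\Gamma\ge\delta U.
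\end{align*}
Choose $\delta$ small, and then $\epsilon$ and $1/s_0$ small in terms of $\delta$. Almost everywhere we obtain $U'\ge\nu U/2$ when $V\le2U$, and $V'\le\nu U/2$ when $U\le V\le2U$.

Suppose that $V=0<U$ at time $s_0$. As long as $V<2U$, the function $U$ increases and $V-U$ cannot become positive. Hence $V\le U$ for all $s\ge s_0$, and $U$ grows exponentially. By \eqref{eq:du2}, $|\Delta u|\ge cU\to\infty$. This contradicts $|\Delta u|\le2\epsilon$.

Finally, let $v_0$ be an eigenvector of $A$ with positive eigenvalue. If $\Delta\xi(s_0)$ is a nonzero multiple of $(\bar M_I^{-1}v_0,0)$, then $V=0<U$ at $s_0$, whatever $u(s_0)$ is. So every line in this direction meets $\mathcal X(s_0,\epsilon)$ at most once. By Fubini's theorem the set is null.
\end{proof}

\subsection{Local optimality}

\begin{lemma}\label{lem:suff}
If $\mathcal H$ is positive definite on $T$, then $\bar u$ is a strict local minimizer of \eqref{eq:P}.
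\end{lemma}

\begin{proof}
Choose $C_0>0$ so that $\mathcal H+2C_0\bar J_I^\top\bar J_I$ is positive definite on $\R^I$. Let
\[
\Psi(\theta)=\frac1p\sum_{e\in I}\kappa_e|\theta_e|^p-\sum_{i\in S}\bar\mu_i(q_i-1)+C_0\sum_{i\in S}(q_i-1)^2.
\]
Let $\theta=\bar u+(v,w)$ be feasible and close to $\bar u$, with $v\in\R^I$ and $w\in\R^{I^c}$. Then $0\le q_i-1\le\bar\mu_i/C_0$ for $i\in S$, so
\[
F(\theta)\ge\Psi(\theta)+\frac1p\sum_{e\notin I}\kappa_e|w_e|^p.
\]
The restriction of $\Psi$ to $\R^I$ has zero gradient and positive definite Hessian at $\bar u$. The full gradient of $\Psi$ is Lipschitz near $\bar u$, and $\nabla_{I^c}\Psi(\bar u)=-\bar G_{I^c}$. Therefore
\[
\Psi(\theta)\ge F(\bar u)+c|v|^2-\langle\bar G_{I^c},w\rangle-C|w|(|v|+|w|).
\]
With \eqref{eq:off} and Young's inequality, we get $F(\theta)-F(\bar u)\ge c|v|^2+c|w|^p-C|w|^2$. Since $p<2$, this is positive for small $(v,w)\neq0$.
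\end{proof}

\paragraph{Proof of (ii).}
There are finitely many possible limits $\bar u$. By (N2), each satisfies the hypothesis of Lemma~\ref{lem:saddle} or that of Lemma~\ref{lem:suff}.

\paragraph{Proof of (iii).}
Let $\bar u$ be a local minimizer. By scaling, $q_{\min}(\bar u)=1$, and $\bar u$ is critical on its own face $Y_{I,S}$. So there are finitely many local minimizers. All are strict, because a nearby feasible point with the same value would be another local minimizer.

On the sphere $\{\phi=1\}$, take a small closed neighborhood $\mathcal U$ of the direction of $\bar u$. Choose it so that it contains no other direction of a critical point, and so that $\gamma\le\gamma_0$ on its boundary for some $\gamma_0\in(0,\gamma(\bar u))$. Consider the initializations whose direction lies in the interior of $\mathcal U$ and which have $\tilde\gamma>\gamma_0$. They form an open set. It is nonempty because $\tilde\gamma(c\bar u)\to\gamma(\bar u)$ as $c\to\infty$. Their solutions fit the data and satisfy $\gamma\ge\tilde\gamma>\gamma_0$ at all times, by Lemma~\ref{lem:mono}. So their directions stay in $\mathcal U$, and by (i) their limit is $\bar u$. \qed

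\section{Proofs of Lemma~\ref{lem:static} and Corollary~\ref{cor:gen}}\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Let $N_l$ be the number of active neurons in the $l$th hidden layer from the output. Count the output as layer $0$, with $N_0=1$. For an active neuron $j$ in layer $l$, let $\chi_j\in\R^{|S|N_{l-1}}$ list its contributions, on the support vectors, to the preactivations of the active neurons in layer $l-1$. It contributes nothing to the inactive ones.

Suppose that $N_l>|S|N_{l-1}$. Then $\sum_jc_j\chi_j=0$ for some $(c_j)\ne0$. Multiply all incoming and outgoing weights of neuron $j$ by $(1+\tau c_j)^{1/(k+1)}$. This multiplies its contributions by $1+\tau c_j$. The outputs on $S$ are thus unchanged, and the other constraints stay slack for small $|\tau|$. Along this path $F$ equals a constant plus
\[
\sum_jF_j\,(1+\tau c_j)^{p/(k+1)},
\]
where $F_j>0$ is the part of $F(\bar\theta)$ that comes from neuron $j$. This function of $\tau$ is strictly concave, which contradicts local minimality. Hence $N_l\le|S|N_{l-1}$, and so $N_l\le|S|^l$.

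Now consider \eqref{eq:deep} with $p=1$. Suppose that a hidden or output neuron has more than $|S|$ nonzero incoming weights. Then these weights can be moved along a line without changing its preactivations on $S$. Near $\bar\theta$ the line is feasible and $F$ is affine on it, so $\bar\theta$ is not a strict local minimizer. A strict local minimizer therefore has at most $|S|(N_0+\dots+N_H)$ nonzero weights.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Theorem~\ref{thm:sparse} applies almost surely. For $j\in[K]$, let $\mathcal F_j$ be the classifiers \eqref{eq:deep} with at most $W=(H+1)j^{H+1}$ nonzero weights. After deleting inactive neurons, there are at most $(C(d+W))^{2W}$ ways to place these weights. A network of fixed depth with $W$ weights and a fixed piecewise polynomial activation has VC dimension $O(W\log W)$ \cite{BMM}. By Sauer's lemma, the number $\Pi_j$ of labelings of $2K$ points by $\mathcal F_j$ satisfies $\log\Pi_j\le CW\log^2(dK)$.

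By the realizable VC bound \cite[Chapter~4]{AB}, with probability at least $1-\delta/K$, every member of $\mathcal F_j$ with zero training error has test error at most $C(\log\Pi_j+\log(K/\delta))/K$. Take a union bound over $j$, and use $j=|S|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

Constants in this appendix do not depend on $N$ or on the solution. We use the time $\tau=\int_0^t\Loss$, which ranges over an interval $[0,\tau_\infty)$. Put
\[
\Phi=\log(1/\Loss),\qquad\pi_i=e^{-q_i}/\Loss,\qquad\psi_\pi=\sum_i\pi_iy_i\psi(\cdot,x_i).
\]
Let $P_j$ and $g_j$ be the parts of $P$ and of $dz/d\tau$ that belong to neuron $j$. Since $\psi$ is $2$-homogeneous, $|g_j|\le C|\theta_j|$ and $\langle\theta_j,g_j\rangle=2\psi_\pi(\theta_j)$. Applying \eqref{eq:cs} to each neuron gives
\begin{equation}\label{eq:tau}
\Big|\frac{dP_j}{d\tau}\Big|=2p\,|\psi_\pi(\theta_j)|\le C|\theta_j|^2,\qquad\qquad
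\frac{d\Phi}{d\tau}\ge\sum_j\frac{4\,\psi_\pi(\theta_j)^2}{P_j},
\end{equation}
where terms with $P_j=0$ are omitted.

\paragraph{Fitting the data.}
This step is a lazy training argument in the spirit of \cite{COB}. By separability, homogeneity and continuity, there are neurons $\vartheta_1,\dots,\vartheta_m$ and a radius $\epsilon>0$ such that
\[
y_i\sum_{l=1}^m\psi(\vartheta_l',x_i)\ge1\quad\text{for all }i,\qquad\text{whenever }|\vartheta_l'-\vartheta_l|\le2\epsilon\text{ for all }l.
\]
Form $\lfloor N/m\rfloor$ disjoint groups of $m$ neurons. Call a group \emph{good} if, for every $l$, its $l$th neuron starts within $\epsilon$ of $\vartheta_l$. Since $\psi$ is odd in $a$, the initial outputs have mean zero and variance $O(N)$. So with probability tending to one, there are at least $cN$ good groups, $P(\theta_0)\le CN$, and $\Phi(\theta_0)\ge-N^{2/3}$. We work on this event.

A neuron within $2\epsilon$ of some $\vartheta_l$ has speed at most $C$ in the time $\tau$. So there is a constant $\tau_1>0$ such that the neurons of good groups stay within $2\epsilon$ of their centers for $\tau\le\tau_1$. At each such time, every good group contains a neuron with $\psi_\pi\ge1/m$. By \eqref{eq:tau}, $d\Phi/d\tau\ge cN$ during this period.

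If $\tau_\infty>\tau_1$, then $\Phi\ge cN>0$ at time $\tau_1$ when $N$ is large. If $\tau_\infty\le\tau_1$, then $\Loss$ is integrable in $t$ and nonincreasing, so it tends to zero. In both cases the solution fits the data.

\paragraph{Proof of (a).}
For $p>2$ we have $|\theta_j|^2\le CP_j$, because $\lambda>0$. By \eqref{eq:tau} and Gr\"onwall's inequality, $P\le CN$ for $\tau\le\tau_1$. The loss cannot tend to zero while $P$ is bounded, so $\tau_\infty>\tau_1$. At time $\tau_1$ we thus have $\tilde\gamma\ge cN^{1-2/p}$. By Lemma~\ref{lem:mono}, every limit direction $\bar\theta$ has $\gamma(\bar\theta)\ge cN^{1-2/p}$.

Suppose that $\bar\theta$ has $N'$ active neurons. Since $\sum_j|\bar\theta_j|^p\le C$, H\"older's inequality gives
\[
\gamma(\bar\theta)\le C\sum_j|\bar\theta_j|^2\le C(N')^{1-2/p}.
\]
Hence $N'\ge cN$.

\paragraph{Proof of (b).}
For $p<2$, \eqref{eq:tau} shows that $(1+P_j)^{1-2/p}$ is $C$-Lipschitz in $\tau$. If neuron $j$ is unbounded, this function tends to zero along a sequence of times that tends to $\tau_\infty$. Therefore
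\begin{equation}\label{eq:blow}
\big(1+P_j(\tau)\big)^{1-2/p}\le C(\tau_\infty-\tau)\qquad\text{for every unbounded neuron and all }\tau.
\end{equation}
Theorem~\ref{thm:main} and Lemma~\ref{lem:static} show that, almost surely, at most $K$ neurons are active in the limit. For a fixed solution, Step~1 of Appendix~\ref{app:main} gives $d\tau/ds=O(r^{p-2})$, so $\tau_\infty-\tau=O(r^{p-2})$. By \eqref{eq:blow}, an unbounded neuron has $\liminf P_j/r^p>0$. It is thus active in the limit.

\paragraph{Proof of (c).}
Let $\sigma(v)=\max(v,\alpha v)$, and let $z_j^a$ and $z_j^w$ be the dual variables of $a_j$ and $w_j$. The flow reads
\[
\frac{dz_j^a}{d\tau}=\sum_i\pi_iy_i\sigma(w_j^\top x_i),\qquad
\frac{dz_j^w}{d\tau}=a_j\sum_i\pi_iy_i\sigma'_{ij}x_i,\qquad
\sigma'_{ij}\in\partial\sigma(w_j^\top x_i)\subset[\alpha,1].
\]
Split $P_j=P_j^a+P_j^w$ in the same way. Both parts have derivative $p\,\psi_\pi(\theta_j)$, so $P_j^a-P_j^w$ is conserved. This is the balance equation of \cite{JM}. Let $B$ be the largest of these conserved values. Then $B\to\infty$ in probability as $N\to\infty$.

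Consider a neuron $j$ that attains $B$, with $B$ large. At all times $|a_j|\ge c(B^{1/p}+|w_j|)$, so $a_j$ keeps its sign. Put $\zeta=\operatorname{sign}(a_j)\langle w^*,z_j^w\rangle$. For $1\le p<2$ we have $|\rho'(v)|\le C(1+|v|)^{p/2}$, so $|\zeta|^{2/p}\le C(1+|w_j|)$. Hence
\[
\frac{d\zeta}{d\tau}\ge\alpha|a_j|\ge c\big(B^{1/p}+|\zeta|^{2/p}\big).
\]
Since $\zeta$ is finite on $[0,\tau_\infty)$, this gives
\[
\tau_\infty\le C\int_\R\frac{d\zeta}{B^{1/p}+|\zeta|^{2/p}}=CB^{1/2-1/p}.
\]

Because $P\to\infty$, a neuron that is active in a limit direction is unbounded. By \eqref{eq:blow} at $\tau=0$, every such neuron $j'$ has $1+P_{j'}(0)\ge cB^{1/2}$. As $B\to\infty$, the law of large numbers shows that the fraction of neurons with this property tends to zero in probability. \qed

\end{document}
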